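# MONOTONE CONVERGENCE OF LANGEVIN DYNAMICS IN A QUADRATIC WASSERSTEIN DISTANCE IN NON-CONVEX SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Langevin diffusion for a potential that is strongly convex only at large distances. We construct a Wasserstein distance, equivalent to $W_2$, in which the distance to equilibrium decays exponentially with prefactor one. For $W_2$ itself we find the optimal order of the prefactor, which is polynomial in the non-convexity. No constant depends on the dimension.

**Keywords:** Langevin diffusion; sampling; Wasserstein distance; Poincaré inequality

**2010 MR Subject Classification:** 60H10; 60J60; 65C05

## 1 Introduction

A standard way to sample from a probability measure $\pi\propto e^{-U}$ on $\mathbb R^d$ is to simulate the diffusion

$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$

Let $\Phi_tp_0$ be the law of $X_t$ when $X_0\sim p_0$. The simplest error analysis needs a distance in which every time step, however short, brings this law closer to $\pi$.

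For strongly convex $U$, non-asymptotic guarantees were given by Dalalyan [1] and by Durmus and Moulines [2], and the distance $W_2$ between any two solutions decreases. By von Renesse and Sturm [3], this last property forces convexity. Bolley, Gentil and Guillin [4] asked only for $W_2(\Phi_tp_0,\pi)\le e^{-ct}W_2(p_0,\pi)$. They proved it for convex potentials that are strongly convex outside a ball, and for potentials whose Talagrand constant outweighs their negative curvature. It fails for deep double wells.

Now let $\nabla U$ be $M$-Lipschitz and let $U$ be $m$-strongly convex at distances above $R$. Eberle [5] proved contraction for a concave cost equivalent to $|x-y|$, and Cheng et al. [6] applied it to sampling. Luo and Wang [7] gave bounds in $W_2$. Contraction in $W_2$ up to a prefactor was proved by Monmarché [8] at high temperature, and recently by Lu [9] at every temperature. The prefactors obtained from log-Sobolev inequalities, as in [9] and [4, Remark 2.8], involve constants exponential in $MR^2$.

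Huang [10] proposed the cost $f(|x-y|^2)$, with $f$ concave and $f'(0)=1$. For a particular $f$, Proposition 3.1 of [10] asserts that the resulting distance $W_f$ to $\pi$ decays with prefactor one, and hence that $W_2$ decays with prefactor $\sqrt2e^{MR^2/16}$. The proof omits the Itô correction $8\,dt$ in the differential of the squared distance under reflection coupling. No argument valid for arbitrary pairs of solutions can repair it (Remark 3.7).

This leaves two questions. Firstly, is there any such $f$ for which $W_f(\Phi_tp_0,\pi)$ decreases? Secondly, by how much can $W_2(\Phi_tp_0,\pi)$ grow before it decays? Put $H=(1-m/M)^2MR^2/16$.

The answer to the first question is yes (Theorem 3.3), with a rate of exponential order $e^{-H}$. Theorem 3.4 shows that this order is optimal. It also shows that $f$ must bend so early that $Mf(1/M)$ has exponential order at most $e^{-H/2}$. Our function attains this order, while the assertion of [10] about $W_f$ is false. The answer to the second question is a factor of exact order $\sqrt{MR^2/\log(MR^2)}$, when $8/R^2\le m\le M/2$ (Theorem 3.5).

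The main tool is Proposition 3.2: a spectral gap $\lambda$ makes $W_2$ dissipate whenever the optimal map from $\pi$ moves points by at most $c\sqrt\lambda/M$. This radius is sharp. The infinitesimal version is the classical integrated Bochner inequality [12], and local displacement convexity near a regular equilibrium is studied in [11]. Here the initial law need not even have a density.

## 2 Notations, Definitions and Assumptions

Let $P_t$ be the semigroup of (1.1), with generator $L=\Delta-\nabla U\cdot\nabla$. Both act on vector fields componentwise. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The adjoint of the gradient is $\nabla^*\xi=\nabla U\cdot\xi-\operatorname{div}\xi$. The upper right derivative at $t=0$ is denoted by $D^+$. The letters $c,C,H_0$ denote positive absolute constants. All laws have finite second moments.

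The assumptions are those of [6, 10].

(A1) $U$ is $C^1$ and $|\nabla U(x)-\nabla U(y)|\le M|x-y|$.

(A2) $\nabla U(0)=0$.

(A3) $(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge m|x-y|^2$ whenever $|x-y|>R$, where $m,R>0$.

We set

$$H=\frac{(M-m)^2R^2}{16M},\qquad R_1=\max\{R,\sqrt{8/m}\},\qquad \rho=\frac{e^{-H}}{R_1^2}.$$

Call $f:\mathbb R^+\to\mathbb R^+$ *admissible* if it is concave and non-decreasing, with $f(0)=0$ and $f'(0)=1$. Define

$$W_f^2(\mu,\nu)=\inf\{\mathbb Ef(|X-Y|^2):X\sim\mu,\ Y\sim\nu\}.$$

Since $\sqrt{f(s^2)}/s$ is non-increasing, $\sqrt{f(s^2)}$ is subadditive. So $W_f$ is a metric, and $W_f\le W_2$.

Multiplying lengths by $\sqrt M$ and times by $M$ changes $(M,m,R)$ into $(1,m/M,\sqrt MR)$ and preserves $H$. **We therefore take $M=1$ in the rest of this section and in all proofs.** A function $f$ in these units corresponds to $f(M\,\cdot)/M$ in the original ones.

The bound $\nabla^2U\ge-I$ gives the gradient estimates of [12] and Wang's Harnack inequality [13]:

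$$|\nabla P_tg|\le e^tP_t|\nabla g|,\qquad |\nabla P_tg|^2\le\Big(1+\frac1{2t}\Big)P_t(g^2),\qquad (P_1g(x))^2\le e^{2|x-y|^2}P_1(g^2)(y). \tag{2.1}$$

They pass from smooth potentials to (A1) by mollification.

We now define the auxiliary functions. Let

$$\omega(r)=\begin{cases}\min\{r,(1-m)R-r\},&r\le R,\\-mr,&r\ge R,\end{cases}\qquad \Lambda(r)=\max\{R_1^2,r^2\}\mathbf 1_{r>0}.$$

Note that $\int_0^\infty\omega_+=4H$. Define the $C^1$ function $\psi$, a variant of Eberle's function [5], by $\psi(0)=0$ and

$$\psi'(r)=\begin{cases}\big(1-\frac r{2R_1}\big)\exp\big(-\frac14\int_0^r\omega_+\big),&r\le R_1,\\[2pt] e^{-H}r/(2R_1),&r\ge R_1.\end{cases}$$

Let $c_0\le1/10$ be the absolute constant of Proposition 3.2, and put $\delta=c_0\sqrt{2\rho}\le1/R_1$. Our distance function is given by

$$f_*(s^2)=\min_{r\ge0}\{(s-r)^2+2\delta\psi(r)\},\qquad s\ge0. \tag{2.2}$$

**Lemma 2.1** These functions have the following properties.

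(F1) If $r=|x-y|$, then $-(\nabla U(x)-\nabla U(y))\cdot(x-y)\le r\omega(r)$.

(F2) $\psi'\le1$ on $[0,R_1]$, and $\frac12e^{-H}r\le\psi(r)\le\Lambda(r)/R_1$ for all $r$.

(F3) $4\psi''+\omega\psi'\le-2\rho\Lambda/R_1$ for $r\ne0,R_1$.

(F4) The minimizer $r(s)$ in (2.2) is $0$ for $s\le\delta$, and otherwise solves $s-r=\delta\psi'(r)$. Moreover,
$$f_*(|x-y|^2)\le2\delta\psi(|x-x'|)+|x'-y|^2\quad\text{for all }x,x',y.$$

(F5) $f_*$ is admissible, $f_*(v)=v$ for $v\le\delta^2$, and $f_*(1)\ge\delta/2$. Also $\kappa v\le f_*(v)\le v$ with $\kappa=\delta e^{-H}/(3R_1)$.

**Proof of Lemma 2.1** (F1) For $r\ge R$ use (A3). For $0<r<R$, let $e=(x-y)/r$. Apply (A3) to the pair $y,y+Re$ and (A1) to the pair $x,y+Re$. This gives $(\nabla U(x)-\nabla U(y))\cdot e\ge mR-(R-r)$. The lower bound $-r$ follows from (A1).

(F2) We have $\frac12e^{-H}\le\psi'(r)\le\max\{1,r/R_1\}$. Now integrate.

(F3) For $r<R_1$ the left side is at most $-2e^{-H}/R_1$. For $r>R_1$ it equals $e^{-H}(4-mr^2)/(2R_1)$, and $4-mr^2\le-4r^2/R_1^2$.

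(F4) Since $\delta|\psi''|<\delta R_1\le1$, the minimized function is strictly convex, which identifies $r(s)$. For the inequality take $r=|x-x'|$ in (2.2).

(F5) By (F4), $f_*'(s^2)=(s-r(s))/s$. This equals $1$ for $s\le\delta$, and $\delta\psi'(r)/(r+\delta\psi'(r))$ with $r=r(s)$ otherwise. The function $r(s)$ increases, and $\psi'(r)/r$ decreases to $e^{-H}/(2R_1)$. So $f_*'$ is non-increasing and at least $\kappa$. For $s=1$, the expression in (2.2) is at least $1/4$ when $r\le1/2$, and at least $2\delta\psi(1/2)\ge\delta/2$ otherwise. ∎

## 3 Main Result

We first record what reflection coupling gives. Couple two solutions of (1.1) by reflection until they meet, let them coincide afterwards, and call their distance $r_t$. The argument follows Eberle [5]. Deriving a spectral gap in this way goes back to Chen and Wang [14].

**Proposition 3.1** Under (A1)–(A3) the following hold.

(a) $D^+\mathbb E\psi(r_t)\le-2\rho\,\mathbb E\Lambda(r_0)/R_1$ for any square-integrable initial pair.

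(b) $W_2^2(P_t(x,\cdot),P_t(y,\cdot))\le2e^{-\rho t}\Lambda(|x-y|)$.

(c) $2\rho\operatorname{Var}_\pi(g)\le\|\nabla g\|^2$ for locally Lipschitz $g$.

**Proof of Proposition 3.1** By (F1), before the meeting time $dr_t\le\omega(r_t)dt+2\sqrt2\,dB^1_t$, where $B^1$ is a real Brownian motion. Itô's formula applies to $\psi$, which is $C^1$ and piecewise $C^2$. By (F3),

$$\psi(r_t)+\frac{2\rho}{R_1}\int_0^t\Lambda(r_s)\,ds\quad\text{is a supermartingale.} \tag{3.1}$$

As $\Lambda$ is lower semicontinuous, Fatou's lemma gives (a).

For (b), call the left side $w$. From (3.1) and (F2),

$$\rho\int_0^te^{\rho s}\,\mathbb E\Lambda(r_s)\,ds\le R_1\psi(r_0)\le\Lambda(r_0).$$

If we switch to synchronous coupling at time $s$, then by (A3) the value of $\Lambda$ at the distance cannot increase afterwards. So $w\le\mathbb E\Lambda(r_s)$ for every $s\in[0,t]$. Thus $(e^{\rho t}-1)w\le\Lambda(r_0)$ and $w\le\Lambda(r_0)$. Add these two bounds.

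For (c), (3.1) and (F2) give $\mathbb Er_t\le2e^He^{-2\rho t}\psi(r_0)$. Hence $\operatorname{Var}_\pi(P_tg)=O(e^{-4\rho t})$ for every Lipschitz $g$. Such functions are dense in $L^2(\pi)$, so by the spectral theorem $-L$ has spectral gap at least $2\rho$. ∎

Short distances need an argument that uses the stationarity of $\pi$. The next result does not assume (A3).

**Proposition 3.2** There is an absolute constant $c_0\in(0,1/10]$ with the following property. Assume (A1) and the Poincaré inequality $\lambda\operatorname{Var}_\pi(g)\le\|\nabla g\|^2$, where $0<\lambda\le M$. Put $\delta=c_0\sqrt\lambda/M$. If $y\mapsto y+z(y)$ is the $W_2$-optimal map from $\pi$ to a law $\mu$, then

$$D^+W_2^2(\Phi_t\mu,\pi)\le-\frac\lambda2W_2^2(\mu,\pi)+6M\int_{|z|>\delta}|z|^2\,d\pi.$$

**Proof of Proposition 3.2** By Brenier's theorem [15], the optimal coupling is unique and is given by such a map, and $z$ is the gradient of a locally Lipschitz function. Put $\Theta=-\frac12D^+W_2^2(\Phi_t\mu,\pi)$. For a vector field $\eta$ write

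$$Q(\eta)(y)=[\nabla U(y+\eta(y))-\nabla U(y)]\cdot\eta(y).$$

In Steps 1–3, $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ is any field with $|\xi|\le\delta$ whose Jacobian matrix $G$ satisfies $|G|\le1/4$. Let $S$ and $\Omega$ be the symmetric and antisymmetric parts of $G$. Put

$$\sigma=(I-2S)^{1/2},\qquad h=\nabla^*\xi,\qquad\theta=|\xi|^2+|G|^2\le1.$$

*Step 1: a second stationary diffusion.* Consider

$$dY_t=-(\nabla U+2L\xi)(Y_t)\,dt+\sqrt2\,\sigma(Y_t)\,dB_t.$$

Its generator sends $g\in C_c^\infty$ to $Lg-2\sum_i(L\xi_i\,\partial_ig+\nabla\xi_i\cdot\nabla\partial_ig)$, which has $\pi$-mean zero by integration by parts. The coefficients are Lipschitz, so this implies that $\pi$ is invariant (Echeverría's theorem, [16, Theorem 4.9.17]).

Take $Y_0\sim\pi$ and $X_0=Y_0+z(Y_0)$, and drive (1.1) by the same Brownian motion. Then $W_2^2(\Phi_t\mu,\pi)\le\mathbb E|X_t-Y_t|^2$, with equality at $t=0$. By Itô's formula,

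$$\Theta\ge\int\big[Q(z)-2z\cdot L\xi-|I-\sigma|^2\big]d\pi.$$

Now $|Q(z)-Q(\xi)|\le(|z|+|\xi|)|z-\xi|$ and $-\langle\xi,L\xi\rangle=\|G\|^2$. Therefore

$$\Theta\ge K-\int(|z|+|\xi|)|z-\xi|\,d\pi-2\langle z-\xi,L\xi\rangle, \tag{3.2}$$

where $K=\int[Q(\xi)+2|G|^2-|I-\sigma|^2]\,d\pi$.

*Step 2: $K$ is positive up to terms of fourth order.* Expanding the square root on the eigenvalues of $S$ gives $|I-\sigma|^2\le|S|^2+\operatorname{tr}S^3+C|G|^4$. Also

$$2|G|^2-|S|^2-\operatorname{tr}S^3=\operatorname{tr}G^2-\operatorname{tr}G^3+3|\Omega|^2+3\operatorname{tr}(S\Omega^2)\ge\operatorname{tr}G^2-\operatorname{tr}G^3.$$

Since $|\operatorname{tr}G^n|\le|G|^n$ for $n\ge2$, we obtain

$$K\ge\int\big[Q(\xi)+\operatorname{tr}\big(G^2(I+G)^{-1}\big)-C\theta^2\big]d\pi. \tag{3.3}$$

The map $T=\mathrm{id}+\xi$ is a diffeomorphism. Define

$$\ell=U\circ T-U-\log\det(I+G),$$
$$j=\big[\nabla^*(\xi\circ T^{-1})\big]\circ T=(\nabla U\circ T)\cdot\xi-\operatorname{tr}\big(G(I+G)^{-1}\big).$$

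The first two terms in (3.3) add up to $j-h$. We have $\int h\,d\pi=0$, and a change of variables gives

$$\int je^{-\ell}d\pi=\int\nabla^*(\xi\circ T^{-1})\,d\pi=0.$$

Hence $K\ge\int[j(1-e^{-\ell})-C\theta^2]\,d\pi$.

By (A1) and the power series in $G$, we have $|j-\ell|\le\theta$ and $|\ell-h|\le\theta$. So, pointwise,

$$j(1-e^{-\ell})\ge(|\ell|-\theta)|1-e^{-\ell}|\ge\tfrac34\ell^2-C(\ell^4+\theta^2)\ge\tfrac12h^2-C(h^4+\theta^2).$$

For $|\ell|\le1$ the middle inequality follows from $|1-e^{-\ell}|=|\ell|+O(\ell^2)$ and Young's inequality. For $|\ell|>1$ its left side is non-negative and its right side is negative. We conclude that

$$K\ge\tfrac12\|h\|^2-C\int(h^4+|G|^4+|\xi|^4)\,d\pi. \tag{3.4}$$

*Step 3: the terms of fourth order.* Let $N^2=\|L\xi\|^2+\|\xi\|^2$, so that $\|G\|\le N$. For $\eta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, integration by parts gives

$$\|\nabla^*\eta\|^2=\int\big[\operatorname{tr}((\nabla\eta)^2)+\eta\cdot\nabla^2U\eta\big]d\pi.$$

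Taking $\eta=\nabla\xi_i$ and summing over $i$ gives $\|\nabla G\|\le CN$. Next take $\eta=\partial_i\xi$, sum over $i$, and use $\partial_ih=\nabla^*\partial_i\xi+(\nabla^2U\xi)_i$. This gives $\|\nabla h\|\le CN$. We integrate by parts again, as in the Gagliardo–Nirenberg inequality:

$$\int h^4d\pi=3\int h^2\,\nabla h\cdot\xi\,d\pi\le C\delta N\|h^2\|,$$
$$\int|G|^4d\pi=-\sum_i\int\xi_i\big(|G|^2L\xi_i+\nabla|G|^2\cdot\nabla\xi_i\big)d\pi\le C\delta N\big\||G|^2\big\|.$$

Thus the integral in (3.4) is at most $C\delta^2N^2$.

Since $z$ is a gradient and $h$ has mean zero, the Poincaré inequality gives $\langle z,\xi\rangle\le\lambda^{-1/2}\|z\|\|h\|$. Hence $\frac12\|h\|^2\ge\frac\lambda2\|z\|^2-\lambda\langle z,z-\xi\rangle$. Combining this with (3.2), (3.4) and $\lambda\le1$, we find an absolute constant $C_1\ge400$ such that

$$\Theta\ge\frac\lambda2\|z\|^2-\int(2|z|+|\xi|)|z-\xi|\,d\pi-2\langle z-\xi,L\xi\rangle-C_1\delta^2\big(\|L\xi\|^2+\|\xi\|^2\big). \tag{3.5}$$

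*Step 4: choice of $\xi$.* Let $\bar z(y)$ be the projection of $z(y)$ onto the centred ball of radius $\delta$. Put $\tau=C_1\delta^2$ and

$$\xi=(1-\tau L)^{-1}\bar z=\int_0^\infty e^{-s}P_{\tau s}\bar z\,ds.$$

Then $|\xi|\le\delta$ and $\|\xi\|\le\|z\|$. Summing the second inequality of (2.1) over components gives $|G|\le\delta(1+2/\sqrt\tau)\le1/5$.

Inequality (3.5) holds for this field too. To see this, multiply $\xi$ by a cutoff $\chi(\cdot/n)$. As $|\nabla U|$ grows at most linearly, the products and their images under $L$ converge in $L^2(\pi)$ to $\xi$ and $L\xi$. The products lie in $H^2(\mathbb R^d)$ by elliptic regularity, so they can then be mollified. For large $n$ the resulting fields satisfy the bounds required in Steps 1–3.

Let $w=\bar z-\xi=-\tau L\xi$. Because $\xi$ takes values in the ball, $(z-\bar z)\cdot w\ge0$. So

$$-2\langle z-\xi,L\xi\rangle\ge\frac2\tau\|w\|^2.$$

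Also $|z-\xi|\le|w|+|z|\mathbf 1_{|z|>\delta}$. Now (3.5) gives

$$\Theta+3\int_{|z|>\delta}|z|^2d\pi\ge\Big(\frac\lambda2-\tau\Big)\|z\|^2-3\|z\|\|w\|+\frac{\|w\|^2}\tau\ge\Big(\frac\lambda2-\frac{13\tau}4\Big)\|z\|^2.$$

With $c_0=(13C_1)^{-1/2}$, the right side equals $\frac\lambda4W_2^2(\mu,\pi)$. ∎

Formula (2.2) splits each displacement into two pieces, one for each proposition. This gives the main theorem.

**Theorem 3.3** Assume (A1)–(A3). The admissible function $f_*$ depends only on $M,m,R$, and $W_{f_*}$ is equivalent to $W_2$. For every $p_0$ and $t\ge0$,

$$W_{f_*}(\Phi_tp_0,\pi)\le\exp\Big\{-\frac1{16}e^{-H}\min\Big\{\frac8{R^2},m\Big\}t\Big\}\,W_{f_*}(p_0,\pi).$$

**Proof of Theorem 3.3** The equivalence is (F5), and the stated rate equals $\rho/2$. Let $(X,Y)$ be an optimal coupling for $W_{f_*}(p_0,\pi)$. Let $X'$ be the point of the segment $[X,Y]$ at distance $r_0=r(|X-Y|)$ from $X$, and let $\mu$ be its law.

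Run the reflection coupling from $(X,X')$. At time $t$, glue it to an optimal coupling of $\Phi_t\mu$ and $\pi$. By (F4),

$$W_{f_*}^2(\Phi_tp_0,\pi)\le2\delta\,\mathbb E\psi(r_t)+W_2^2(\Phi_t\mu,\pi).$$

At $t=0$ the right side is at most $2\delta\,\mathbb E\psi(r_0)+\mathbb E|X'-Y|^2=W_{f_*}^2(p_0,\pi)$. So equality holds at $t=0$, and $(X',Y)$ is $W_2$-optimal. In particular $Z=X'-Y$ equals $z(Y)$. Propositions 3.1 and 3.2, with $\lambda=2\rho$, give

$$D^+W_{f_*}^2(\Phi_tp_0,\pi)\le-\frac{4\rho\delta}{R_1}\mathbb E\Lambda(r_0)-\rho\,\mathbb E|Z|^2+6\,\mathbb E\big[|Z|^2\mathbf 1_{|Z|>\delta}\big].$$

If $|Z|>\delta$, then $|Z|=\delta\psi'(r_0)$ by (F4), and so $r_0>R_1$ by (F2). On this event

$$6|Z|^2=\frac{3\delta^2e^{-2H}r_0^2}{2R_1^2}\le\frac{2\rho\delta}{R_1}\Lambda(r_0).$$

Using (F2) again,

$$D^+W_{f_*}^2(\Phi_tp_0,\pi)\le-\rho\big(2\delta\,\mathbb E\psi(r_0)+\mathbb E|Z|^2\big)=-\rho\,W_{f_*}^2(p_0,\pi).$$

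Since $p_0$ is arbitrary, the same inequality holds at every time. The function $t\mapsto W_{f_*}^2(\Phi_tp_0,\pi)$ is continuous, so Grönwall's inequality finishes the proof. ∎

By (F5), $Mf_*(1/M)\ge ce^{-H/2}/(\sqrt MR_1)$. We next show that this value and the rate are both best possible up to powers of $H$, when $m/M<1$ is fixed and $MR^2\to\infty$.

**Theorem 3.4** Let $0<m<M$ and $H\ge H_0$. There is a potential on $\mathbb R$ satisfying (A1)–(A3) with the following properties.

(a) If $f$ is admissible and $W_f(\Phi_tp_0,\pi)\le W_f(p_0,\pi)$ for all $p_0$ and $t$, then $Mf(1/M)\le H^Ce^{-H/2}$.

(b) For some $p_0$ and all $t$, $W_2(\Phi_tp_0,\pi)\ge cM^{-1/2}\exp(-CMe^{-H}t)$.

The function used in [10] is admissible and has $f'(v)\ge\frac12e^{-Mv/8}$. So $Mf(1/M)\ge1/3$, and (a) disproves the first inequality of [10, Proposition 3.1]. Part (b) is the classical metastability bound.

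**Proof of Theorem 3.4** Let $a=\sqrt H$ and $J=[-2a,2a]$. Define $U$ by

$$U(0)=U'(0)=0,\qquad U''(x)=\max\{-1,\min\{1,a(|x|-a)\}\}.$$

Then $|U'(x)-x|\le2a$, which gives (A3) because $4a=(1-m)R$. We have $U(x)=-x^2/2$ for $|x|\le a-1/a$. The minima are at $\pm2a$, with $U(2a)=-H+1/(3H)$. On $J$, $U$ decreases in $|x|$, $|U'(x)|\le|x|$, and $U(x)\le1-x^2/4$.

For $\varepsilon>0$ let $u$ be the odd $C^2$ function with $u'=\varepsilon(e^U-e^{U(2a)})\mathbf 1_J$. Then

$$0\le u'\le\varepsilon,\qquad|u|+|u''|\le C\varepsilon,\qquad Lu=\varepsilon e^{U(2a)}U'\,\mathbf 1_J.$$

For (b) take $\varepsilon=1$ and $p_0=(1+u/\sup|u|)\pi$. Since $\int e^{-U}\ge ce^H$, we have $\|u\|\ge c$ and $\|u'\|^2\le Ce^{-H}$. As $u$ is $1$-Lipschitz, $W_2(\Phi_tp_0,\pi)\ge c\langle u,P_tu\rangle$. Jensen's inequality for the spectral measure of $u$ gives $\langle u,P_tu\rangle\ge\|u\|^2\exp(-t\|u'\|^2/\|u\|^2)$, which proves (b).

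For (a) we may assume $f(1)\ge e^{-H}$. We use repeatedly that $f(1)z^2\le f(z^2)\le z^2$ on $[0,1]$.

*Step 1: choice of $\varepsilon$.* For $0<q\le f(1)$ put

$$\beta(q)=\frac4{q^2}\max_{0\le z\le1}\{qz-f(z^2)\}=4\max_{0\le\zeta\le1/f(1)}\{\zeta-q^{-2}f(q^2\zeta^2)\}.$$

Then $1\le\beta\le1/f(1)\le e^H$, and $\beta$ is non-decreasing by concavity of $f$. Let $\varepsilon_n=200^{-n}f(1)/H$ and $b_n=\beta(2\varepsilon_n)$. If $b_n>2b_{n+1}^2$ for all $n<N$, then $2b_0\ge2^{2^N}$, so $N\le C\log H$. We can therefore choose $\varepsilon$ among the $\varepsilon_n$ such that

$$H^{-C}f(1)\le\varepsilon\le f(1)/H,\qquad b:=\beta(2\varepsilon)\le2\beta(\varepsilon/100)^2. \tag{3.6}$$

*Step 2: the transport generated by $u$.* Let

$$k(y)=\max_{z\in\mathbb R}\{u(y+z)-u(y)-f(z^2)\},$$

and let $z(y)$ be the smallest maximizer. Since $|u|+|u''|\le Cf(1)/H$, we have $0\le z<1$, and $z=k=0$ outside $J$. The function $k$ is Lipschitz, with $k'(y)=u'(y+z(y))-u'(y)$ almost everywhere.

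Fix $y\in J$, write $z=z(y)$, and let $q$ be the maximum of $u'$ on $[y,y+z]$. Then

$$f(1)z^2\le f(z^2)\le qz,\qquad q\le\varepsilon e^{U(y)+|y|z+1/2}.$$

These give $z\le Ce^{|y|-y^2/4}$. Hence $|y|z\le C$, and so $q\le C\varepsilon e^{U(y)}$. Moreover $k(y)\le qz\le2qz-f(z^2)\le bq^2$. Therefore

$$z\le Cb\varepsilon e^U,\qquad k\le Cb\varepsilon^2e^{2U}\qquad\text{on }J. \tag{3.7}$$

On $[1,3]$ we have $u'\ge\varepsilon/100$. So for $y\in[1,2]$,

$$\varepsilon z(y)\ge k(y)\ge c\varepsilon^2\beta(\varepsilon/100),$$

and (3.6) gives $z(y)^2\ge cb\varepsilon^2$. For any $y>0$, using $z(y)$ as a competitor at $-y$ gives

$$k(-y)-k(y)\ge\int_0^{z(y)}[u'(y-t)-u'(y+t)]\,dt\ge0.$$

For $y\in[1,2]$ the integrand is at least $c\varepsilon t$, so the integral is at least $cb\varepsilon^3$.

Now put $A(s)=\int k(y)U'(y+s)e^{-U(y+s)}dy$. The preceding bounds give

$$A(0)=\int_0^{2a}[k(-y)-k(y)]\,|U'(y)|e^{-U(y)}dy\ge cb\varepsilon^3.$$

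For $0\le s\le\varepsilon$ and $y\in J$ we have $e^{-U(y+s)}\le Ce^{-U(y)}$, so (3.7) gives $|A'(s)|\le Cb\varepsilon^2$. Fix $s=c_1\varepsilon$, with $c_1$ an absolute constant so small that $A(s)\ge cb\varepsilon^3$.

*Step 3: testing the monotonicity.* Let $u_s=u(\cdot-s)$ and $T(y)=y+z(y-s)$, and let $p_0$ be the image of $\pi$ under $T$. The point $T(y)$ maximizes $x\mapsto u_s(x)-f(|x-y|^2)$. Integrating this fact against a coupling shows that, for every law $\nu$,

$$W_f^2(\nu,\pi)\ge W_f^2(p_0,\pi)+\int u_s\,d(\nu-p_0).$$

Take $\nu=\Phi_tp_0$ and let $t\to0$. The hypothesis gives $\int Lu_s\,dp_0\le0=\int Lu_s\,d\pi$. With $F(x)=(Lu_s)(x+s)$, this reads

$$\int[F(y+z(y))-F(y)]\,e^{-U(y+s)}dy\le0. \tag{3.8}$$

Write $F=su'+Lu+\gamma u'$, where $\gamma(x)=U'(x)-U'(x+s)-s$. We have $|\gamma|\le2s$ and $|\gamma'|\le as$, and $\gamma$ vanishes for $|x|\le a-2/a$. Elsewhere $u'\le C\varepsilon e^{-H/2}$ and $|u''|\le Ca\varepsilon e^{-H/2}$. So $Lu+\gamma u'$ has Lipschitz constant at most $C\varepsilon(e^{-H}+a\varepsilon e^{-H/2})$.

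The term $su'$ contributes $s\int k'(y)e^{-U(y+s)}dy=sA(s)$ to (3.8). By (3.7), $\int z(y)e^{-U(y+s)}dy\le Cab\varepsilon$. Hence

$$cb\varepsilon^4\le Cab\varepsilon^2\big(e^{-H}+a\varepsilon e^{-H/2}\big).$$

This forces $\varepsilon\le CHe^{-H/2}$, and (3.6) proves (a). ∎

Thus deducing a $W_2$ estimate from a monotone $W_f$, by comparing the two costs, always loses a factor exponential in $H$. The true prefactor is much smaller.

**Theorem 3.5** Under (A1)–(A3), for every $p_0$ and $t\ge0$,

$$W_2(\Phi_tp_0,\pi)\le C\sqrt{\frac{MR_1^2}{\log(MR_1^2)}}\;e^{-\rho t/2}\,W_2(p_0,\pi).$$

Conversely, let $0<m<M$ and $H\ge H_0$. Then there are a potential on $\mathbb R$ satisfying (A1)–(A3), a Dirac mass $p_0$ and a time $t$ such that

$$W_2(\Phi_tp_0,\pi)\ge c\sqrt{H/\log H}\;W_2(p_0,\pi).$$

When $8/R^2\le m\le M/2$, both prefactors have order $\sqrt{MR^2/\log(MR^2)}$.

**Proof of Theorem 3.5** Put $w=W_2(p_0,\pi)$. For $t\le1$, synchronous coupling gives the bound $e^tw$, so let $t\ge1$. Let $(X,Y)$ be an optimal coupling of $p_0$ and $\pi$, and put $s=(\frac12\log R_1)^{1/2}$. Set $X'=X$ if $|X-Y|\le s$, and $X'=Y$ otherwise. Let $\mu$ be the law of $X'$.

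Since $\Lambda(|X-X'|)\le(R_1/s)^2|X-Y|^2$, Proposition 3.1(b) gives

$$W_2(\Phi_tp_0,\Phi_t\mu)\le\sqrt2\,(R_1/s)\,e^{-\rho t/2}w. \tag{3.9}$$

Let $g\in C_c^\infty$ and $g_1=P_{t-1}g$. For $x$ on the segment $[Y,X']$, whose length is at most $s$, (2.1) gives

$$|\nabla P_tg(x)|^2\le e^2\big(P_1|\nabla g_1|(x)\big)^2\le e^{2+2s^2}P_1(|\nabla g_1|^2)(Y).$$

Integrate along the segment, and use the Cauchy–Schwarz inequality and $Y\sim\pi$. Together with the spectral gap from Proposition 3.1(c), this yields

$$\Big|\int g\,d(\Phi_t\mu-\pi)\Big|\le e^{1+s^2}w\|\nabla g_1\|\le e^{1+s^2}e^{-2\rho(t-1)}w\|\nabla g\|.$$

Peyre's inequality [17, Theorem 1] states that $W_2(\nu,\pi)\le2\sup\int g\,d(\nu-\pi)$, the supremum being over test functions with $\|\nabla g\|\le1$. Since $e^{s^2}=\sqrt{R_1}\le R_1/s$, we get $W_2(\Phi_t\mu,\pi)\le C(R_1/s)e^{-2\rho t}w$. Adding (3.9) proves the upper bound.

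For the converse, let $a=\sqrt H$ and $b=\sqrt{5\log a}$. Take $U$ even, with $U(0)=0$ and

$$U'(x)=\max\{\min\{x,2b-x\},\,-2/x,\,x-a\},\qquad x>0.$$

Then $U'$ is $1$-Lipschitz and $|U'(x)-x|\le a$, so (A1)–(A3) hold. We have $U\le x^2/2$ everywhere, $U\ge x^2/4$ on $[0,2b]$, and $U\ge3\log a+\frac12(x-a)_+^2$ for $x\ge2b$. Hence $\int x^2d\pi\le C$. Let $p_0$ be the Dirac mass at $x_0=4b+2$. Then $W_2(p_0,\pi)\le Cb$.

On $[x_0/2,a-1]$ the drift is $2/x$. Until it leaves this interval, $X_t$ therefore evolves like $|x_0e_1+\sqrt2\tilde B_t|$, where $\tilde B$ is a Brownian motion in $\mathbb R^3$. This process never reaches $x_0/2$ with probability $1/2$. Take $t=c_2a^2$, with $c_2$ a small absolute constant. By Brownian scaling, with probability at least $3/4$ the process stays below $a-1$ up to time $t$ and ends above $ca$. So $\mathbb P(X_t\ge ca)\ge1/4$, and $W_2(\Phi_tp_0,\pi)\ge ca/2-C$. Since $a/b$ has order $\sqrt{H/\log H}$, the proof is complete. ∎

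**Remark 3.6** The radius $\sqrt\lambda/M$ in Proposition 3.2 is sharp up to the constant. Take $U(x)=\lambda x^2/2+\varepsilon^2\cos(x/\varepsilon)$ with $\varepsilon=4\sqrt\lambda$, and let $\lambda\to0$. Then $M=1+\lambda$, and the spectral gap is $(1+o(1))\lambda$ by bounded perturbation. Expanding the density gives $\int\cos(x/\varepsilon)\,d\pi\sim-\varepsilon^2/2$. Let $\mu$ be the translate of $\pi$ by $5\varepsilon$. The mean of $\Phi_t\mu$ is a lower bound for $W_2(\Phi_t\mu,\pi)$, with equality at $t=0$. Its derivative there is $\varepsilon\lambda(-5-8\sin5+o(1))>0$.

**Remark 3.7** In Theorem 3.3, $\pi$ cannot be replaced by an arbitrary second solution. Suppose that $f$ is admissible and $W_f(\Phi_t\mu,\Phi_t\nu)\le W_f(\mu,\nu)$ for all $\mu,\nu,t$. For bounded $1$-Lipschitz $g$ and $\eta>0$, there is a constant $C'$ such that

$$|g(x)-g(y)|\le(1+\eta)f(|x-y|^2)^{1/2}+C'f(|x-y|^2).$$

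Hence $|P_tg(x)-P_tg(y)|\le(1+\eta)|x-y|+C'|x-y|^2$, so $P_tg$ is $1$-Lipschitz. By truncation this extends to linear $g$. Differentiating at $t=0$ shows that $\nabla U$ is monotone, so $U$ is convex.

## References

[1] Dalalyan A S. Theoretical guarantees for approximate sampling from smooth and log-concave densities[J]. J. R. Stat. Soc. Ser. B, 2017, 79: 651–676.

[2] Durmus A, Moulines E. High-dimensional Bayesian inference via the unadjusted Langevin algorithm[J]. Bernoulli, 2019, 25: 2854–2882.

[3] von Renesse M-K, Sturm K-T. Transport inequalities, gradient estimates, entropy and Ricci curvature[J]. Comm. Pure Appl. Math., 2005, 58: 923–940.

[4] Bolley F, Gentil I, Guillin A. Convergence to equilibrium in Wasserstein distance for Fokker–Planck equations[J]. J. Funct. Anal., 2012, 263: 2430–2457.

[5] Eberle A. Reflection couplings and contraction rates for diffusions[J]. Probab. Theory Related Fields, 2016, 166: 851–886.

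[6] Cheng X, Chatterji N S, Abbasi-Yadkori Y, Bartlett P L, Jordan M I. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648.

[7] Luo D, Wang J. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift[J]. Math. Nachr., 2016, 289: 1909–1926.

[8] Monmarché P. Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity[J]. Ann. H. Lebesgue, 2023, 6: 941–973.

[9] Lu Y. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

[10] Huang J H. Sampling with Langevin dynamics in non-convex setting[J]. J. of Math. (PRC), 2022, 42(2): 121–128.

[11] Kalise D, Moschen L M, Pavliotis G A. Feedback control and local convexification of Wasserstein gradient flows. arXiv:2603.13588.

[12] Bakry D, Gentil I, Ledoux M. Analysis and geometry of Markov diffusion operators[M]. Cham: Springer, 2014.

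[13] Wang F Y. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds[J]. Probab. Theory Related Fields, 1997, 109: 417–424.

[14] Chen M F, Wang F Y. Estimation of spectral gap for elliptic operators[J]. Trans. Amer. Math. Soc., 1997, 349: 1239–1267.

[15] Villani C. Topics in optimal transportation[M]. Providence: Amer. Math. Soc., 2003.

[16] Ethier S N, Kurtz T G. Markov processes: characterization and convergence[M]. New York: Wiley, 1986.

[17] Peyre R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance[J]. ESAIM Control Optim. Calc. Var., 2018, 24: 1489–1501.
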